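# Memory Replaces Width and Weights: The Expressive Power of Fractional-Order Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional-order graph neural networks (GNNs) evolve node features with a Caputo derivative of order $\beta$. We determine what these networks can approximate when the layer may vary with depth. Let $0<\beta<1$, let there be at least two channels, and take any family of layers that includes linear channel mixing. The fractional network then approximates exactly the same maps as all feed-forward networks assembled from that family, however many parallel branches they have. It needs no extra channels to do so. We then show that one frozen, weight-tied layer of fixed size suffices. By choosing only a sign at each depth, with no encoder or decoder, one approximates every continuous map that respects color refinement. At $\beta=1$ the same model is a one-parameter group. A randomly initialized tanh layer is also universal with high probability, when one trains only an on/off mask over depth and two bias vectors.

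## 1 Introduction

Continuous GNNs compute node representations by integrating a differential equation, with time in the role of depth (Chen et al., 2018; Chamberlain et al., 2021). The FROND framework of Kang et al. (2024) replaces the time derivative by a Caputo derivative, so that each update depends on the whole past. Its authors report better accuracy for many backbones without adding trainable weights. Distributed-order and variable-order versions have followed (Zhao et al., 2024; Cui et al., 2025).

The analysis of Kang et al. (2024) shows that memory slows the convergence of linear diffusion. It leaves open the question that motivates the framework: *what can a fractional network compute that its integer-order counterpart cannot?*

We answer this question through one mechanism. Compress an entire network into a time interval of length $\varepsilon$, and then switch the vector field off. When $\beta=1$, the state stays where the network left it. When $\beta<1$, the state falls back to its starting point, and the computation leaves a trace of size $\varepsilon^{1-\beta}$. A sparse train of such pulses accumulates these traces and acts as a new layer. A fractional network can therefore call other networks as subroutines while its memory holds their argument. The calls can be nested to any depth.

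The closest earlier results concern ordinary differential equations (ODEs) driven by several fixed vector fields (Cuchiero et al., 2020) and delay equations with freely chosen vector fields (Kuehn & Kuntz, 2025). Appendix A compares them with ours.

**Main contributions.**

- We characterize the expressive power of FROND for every backbone that includes channel mixing. It is the closure of the backbone under linear combination and composition (Theorem 1). The characterization fails at $\beta=1$, and it fails with one channel.
- We prove that a single frozen layer with $d$ channels and $d^2+1$ neurons attains the full expressive power of message passing when only its sign varies with depth (Theorem 2). The same layer serves every graph, target and accuracy.
- We extend this to standard Gaussian initialization and to gates that only switch the layer on or off (Theorem 3).

## 2 Preliminaries

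### 2.1 Caputo Fractional Derivative

Unless stated otherwise, $0<\beta<1$. We write

$$k(t)=\frac{t^{\beta-1}}{\Gamma(\beta)},\qquad I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s)\,ds,\qquad D_t^\beta f=I^{1-\beta}f'.$$

An equation $D_t^\beta f=g$ is understood in the integral form $f=f(0)+I^\beta g$. The Mittag-Leffler functions are $E_{\beta,b}(z)=\sum_{n\ge0}z^n/\Gamma(n\beta+b)$ and $E_\beta=E_{\beta,1}$. By Podlubny (1999, Theorem 1.3),

$$E_{\beta,2}(z)=\beta^{-1}z^{-1/\beta}\exp(z^{1/\beta})+O(|z|^{-1})\quad\text{as } |z|\to\infty,\ |\arg z|\le\pi\beta/2. \tag{1}$$

### 2.2 Message Passing and Color Refinement

A graph on $N$ nodes is given by a row-stochastic matrix $P$. Features $X\in\mathbb R^{N\times d}$ consist of node vectors $x_1,\dots,x_N\in\mathbb R^d$. The matrix $P$ acts on nodes. A channel matrix $M$ is identified with the *channel mixing* $(x_i)\mapsto(Mx_i)$. A vector $v\in\mathbb R^d$ is identified with the features equal to $v$ at every node. We allow disconnected graphs, so a finite collection of graphs is covered by its disjoint union.

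Color refinement, also called the Weisfeiler–Leman test, assigns the colors

$$\chi_0(X,i)=x_i,\qquad \chi_{r+1}(X,i)=\Big(\chi_r(X,i),\ \sum_jP_{ij}\,\delta_{\chi_r(X,j)}\Big).$$

Two pairs $(X,i)$ and $(X',i')$ are *equivalent* if their colors agree for all $r$. Let $\mathsf{WL}$ be the set of continuous maps $\Phi:\mathbb R^{N\times d}\to\mathbb R^{N\times d}$ with $\Phi(X)_i=\Phi(X')_{i'}$ for all equivalent pairs. This is the usual upper bound for networks that aggregate with $P$ (Morris et al., 2019; Xu et al., 2019). For $N=1$ it contains every continuous map.

Limits and closures of maps always refer to uniform convergence on compact sets.

## 3 Expressive Power of Fractional-Order Networks

In this section, we define the model, characterize its outputs, and then specialize to a single frozen layer. All proofs are in Appendix C.

### 3.1 Framework

A *field* is a locally Lipschitz map $g:\mathbb R^{N\times d}\to\mathbb R^{N\times d}$ with $|g(X)|\le C(1+|X|)$. A *backbone* $\mathcal B$ is a nonempty set of fields, such as one architecture with all its weight settings. A *schedule* is a step function $t\mapsto g_t\in\{\lambda g:\lambda\ge0,\ g\in\mathcal B\}$ with finitely many steps on an interval $[0,T]$. It defines the network

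$$D_t^\beta X(t)=g_t(X(t)),\qquad X(0)=X, \tag{2}$$

whose *output* is the map $X\mapsto X(T)$. We denote the closure of the set of outputs by $\mathsf{Out}(\mathcal B)$.

For comparison, let $\mathsf{Net}(\mathcal B)$ be the closure of the smallest linear space of maps that contains $\mathcal B$ and is closed under composition. It describes arbitrary feed-forward networks built from $\mathcal B$. Such networks may store any number of intermediate feature matrices, whereas the vector field in (2) reads and writes only one.

### 3.2 Memory Replaces Width

**Theorem 1.** *Let $0<\beta<1$ and $d\ge2$. If the backbone $\mathcal B$ contains all channel mixings, then*

$$\mathsf{Out}(\mathcal B)=\mathsf{Net}(\mathcal B).$$

One nonlinearity and one aggregation already give everything that message passing can express.

**Corollary 1.** *Let $d\ge2$, let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz and not affine, and fix nonzero $w,a,w',a'\in\mathbb R^d$. Let $\mathcal B$ consist of the channel mixings, the fields $X\mapsto(w\,\sigma(a\cdot x_i+\theta))_i$ for $\theta\in\mathbb R$, and the field $X\mapsto((a'\cdot(PX)_i)\,w')_i$. Then $\mathsf{Out}(\mathcal B)=\mathsf{WL}$.*

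**Remark 1.** The conditions $\beta<1$ and $d\ge2$ are both needed. Take $N=1$ and let $\mathcal B$ be the channel mixings. If $\beta=1$, every output has positive determinant. If $d=1$, every output is a nonnegative multiple of the identity. This holds because scalar Caputo trajectories with continuous coefficients do not meet (Cong & Tuan, 2017, Theorem 4), and Lemma 1(c) below passes the sign to step coefficients. In neither case can a reflection be approximated.

#### 3.2.1 Model Examples

We adjoin the channel mixings to two backbones of Kang et al. (2024).

**F-GRAND-l.** The field is $X\mapsto(P-I)X$. At $\beta=1$, every output is a heat kernel $e^{\tau(P-I)}$ followed by one channel mixing. For every $\beta<1$, Theorem 1 gives all filters $\sum_jM_jP^j$ with channel mixings $M_j$, including high-pass and band-pass filters.

**F-GRAND-nl.** The fields are $X\mapsto(A(X)-I)X$, where $A(X)$ is dot-product attention. Theorem 1 gives every attention-only network made of $d$-channel heads, with any number of heads and layers and with arbitrary value matrices and skip connections.

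### 3.3 Memory Replaces Weights

We now freeze one message-passing layer,

$$\mathcal F(X)_i=c+\sum_lw_l\,\sigma\big(z_l(X)_i+\theta_l\big). \tag{3}$$

Here $z_l(X)_i=a_l\cdot x_i$ for a *node neuron* and $z_l(X)_i=a_l\cdot(PX)_i$ for a *message neuron*. Only a scalar gate $u$ varies with depth:

$$D_t^\beta X(t)=u(t)\,\mathcal F(X(t)). \tag{4}$$

Let $\Psi_u$ be the output of (4). We call the layer *bias-dominated* if

$$|a_l\cdot c|>\sum_j|a_l\cdot w_j|\quad\text{for every } l. \tag{5}$$

This is an open condition. If all $a_l\ne0$, it holds for all sufficiently large $c$ in a generic direction.

**Theorem 2.** *Let $d\ge2$ and $\sigma(z)=e^{-z^2}$. Suppose that (3) has at least $d^2$ node neurons and at least one message neuron. For Lebesgue-almost every choice of parameters satisfying (5), the following holds. For every $\beta\in(0,1)$, graph $P$, target $\Phi\in\mathsf{WL}$, compact set $K$ and $\varepsilon>0$, there are $T>0$ and a step function $u:[0,T]\to\{-1,1\}$ such that*

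$$\sup_{X\in K}|\Psi_u(X)-\Phi(X)|<\varepsilon.$$

**Remark 2.** At $\beta=1$, the map $\Psi_u$ is the flow of $\mathcal F$ at time $\int_0^Tu$. An arbitrarily small decrease of the order thus turns a one-parameter group of homeomorphisms into a dense subset of $\mathsf{WL}$.

The large bias and the negative gates can be dropped at the cost of two extra channels and two trained bias vectors.

**Theorem 3.** *Let $d\ge2$. Consider (3) on $d+2$ channels with $\sigma=\tanh$, $c=0$, $m$ node neurons and $m$ message neurons. Let all $w_l,a_l$ be independent standard Gaussian vectors, and let the $\theta_l$ be arbitrary. With probability tending to one as $m\to\infty$, the weights determine linear maps $\iota:\mathbb R^d\to\mathbb R^{d+2}$ and $\rho:\mathbb R^{d+2}\to\mathbb R^d$ with the following property. For every $\beta\in(0,1)$, graph $P$, target $\Phi\in\mathsf{WL}$ on $d$ channels, compact set $K$ and $\varepsilon>0$, there are $p\in\mathbb R^{d+2}$, $q\in\mathbb R^d$, $T>0$ and a step function $u:[0,T]\to\{0,1\}$ such that*

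$$\sup_{X\in K}|\rho\,\Psi_u(\iota X+p)+q-\Phi(X)|<\varepsilon.$$

**Remark 3.** The required $m$ depends only on $d$ and the allowed failure probability. It does not depend on the graph, the target or the accuracy.

### 3.4 Solving the Gated Equation

For (4), the basic predictor used by Kang et al. (2024), with step $\Delta$, reads

$$X^{(n)}=X+\frac{\Delta^\beta}{\Gamma(1+\beta)}\sum_{j<n}\big((n-j)^\beta-(n-j-1)^\beta\big)\,u_j\,\mathcal F(X^{(j)}).$$

It converges locally uniformly in $X$ by Lemma 1(d). Theorems 2 and 3 therefore hold for these finite networks, with a suitable step and one trained bit $u_j$ per layer.

The original FROND equation is autonomous. Our schedules can be put in that form with one more channel. This channel solves $D_t^\beta\tau=1$ and serves as a clock, and the gates become Lipschitz functions of $\tau$. Lemma 1(c) justifies the smoothing.

## 4 Conclusion

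We have characterized the maps that fractional-order networks with channel mixing can approximate. At fixed width they are closed under sums as well as compositions, and a single frozen layer can generate all of message passing. These conclusions are the same for every $\beta\in(0,1)$. In this setting the choice among fractional orders affects only the cost of approximation, which remains to be quantified.

---

# Appendix

Appendix A covers related work, Appendix B collects standard estimates, and Appendix C contains the proofs.

## A Related Work

**Fractional Calculus in Learning.** Antil et al. (2020) and Coelho et al. (2024) study fractional networks outside the graph setting. Fazzino (2026) learns state-dependent orders for sequence tasks and notes that no universality theorem is proved there. Cong & Tuan (2017, Theorem 22) show that Caputo trajectories can meet in dimension at least two. Step 3 in our proof of Theorem 1 uses a controlled version of this phenomenon. We know of no earlier characterization of the maps that fractional networks approximate.

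**Expressivity of Continuous-Depth Models.** Neural ODEs compute homeomorphisms and need extra channels for uniform universality (Dupont et al., 2019). Narrow discrete networks use extra channels as registers (Kidger & Lyons, 2020). Kuehn & Kuntz (2025) prove that sufficient delay removes the need for augmentation when the vector field can be chosen to fit the target. Theorem 1 treats restricted backbones and identifies what is generated even when the backbone is not universal.

**Frozen Weights.** Cuchiero et al. (2020) interpolate finite data sets with five fixed fields and real-valued controls. Agrachev & Sarychev (2020) control finite ensembles with two generic fields, and Cai (2024) approximates maps by composing finitely many fixed flows. Theorem 2 uses one field and approximates noninvertible targets uniformly, which no family of ODE fields can do in general on the same space. In results on training only masks, normalizations or biases, the supply of random weights grows with the target or the accuracy (Malach et al., 2020; Giannou et al., 2023; Williams et al., 2024). Zhang et al. (2023) iterate one block of fixed size, but fit its weights to the target.

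**Techniques.** Enlarging a control family without changing what it reaches follows the Lie saturate of Jurdjevic & Kupka (1985). Our new enlargement rule is Lemma 3, which is specific to $\beta<1$. Driving neurons into saturation appears in Sontag & Sussmann (1997), and rapid switching between gate values is classical relaxation. The Stone–Weierstrass argument for Corollary 1 follows Azizian & Lelarge (2021) and Geerts & Reutter (2022).

## B Review of Estimates for Caputo Equations

Inputs range over an arbitrary fixed compact set, and all error terms are uniform on it. Time-dependent fields are measurable in $t$, with growth and local Lipschitz constants uniform in $t$.

**Lemma 1.** *The following hold on a fixed interval $[0,T]$.*

*(a) If $0\le\phi\le e+L\,I^\beta\phi$ with $\phi$ bounded, then $\|\phi\|\le C\|e\|$ in both $L^\infty$ and $L^1$. If $0\le\phi_j\le e+L\Delta\sum_{i<j}k((j-i)\Delta)\phi_i$ for $j\Delta\le T$, with $e$ constant, then $\phi_j\le Ce$. The constant $C$ depends only on $L,T,\beta$.*

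*(b) For continuous forcing $b$, the equation $Y=b+I^\beta[g_t(Y)]$ has a unique continuous solution. It satisfies $\|Y\|_\infty\le C(1+\|b\|_\infty)$ and is Lipschitz in $b$ on bounded sets.*

*(c) The solutions for $g_t^n$ converge uniformly to the solution for $g_t$ in either of two cases: $g^n_t\to g_t$ uniformly in $t$ and on bounded sets; or $g_t^n=\sum_lu_l^n(t)g_l$ and $g_t=\sum_lu_l(t)g_l$ are finite sums with $u_l^n\to u_l$ weak-star in $L^\infty$.*

*(d) Let $g_t$ be a schedule and $t_j=j\Delta$. Let $\omega_n$ be either $\Delta k(n\Delta)$ or $\int_{(n-1)\Delta}^{n\Delta}k$. Suppose that*

$$Y_j=X+\sum_{i<j}\omega_{j-i}\,g_{t_i}(Y_i)+r_j \tag{6}$$

*with $\max_j|r_j|\to0$ as $\Delta\to0$. Then $\max_j|Y_j-X(t_j)|\to0$.*

*Proof.* (a) Weight the norms by $e^{-\nu t}$ with $\nu^\beta=2L$. Both convolution operators then have norm at most $L\int_0^\infty k(t)e^{-\nu t}dt=1/2$. For the discrete one we use that the integrand decreases.

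(b) Truncate the field outside a large ball and apply the contraction principle in the weighted norm. Part (a) gives both estimates and shows that the truncation is inactive.

(c) In the first case, apply (a) with a local Lipschitz constant of $g_t$, up to the first time the solutions differ by one. For large $n$ that time is never reached. In the second case, the functions $I^\beta[(u_l^n-u_l)g_l(X(\cdot))](t)$ tend to zero pointwise and are equicontinuous in $(t,X)$. They therefore tend to zero uniformly, and (a) applies.

(d) Both choices of weights are at most $\beta^{-1}\Delta k(n\Delta)$, so (a) bounds the $Y_j$. The two weight sequences differ by $O(\Delta^\beta)$ in $\ell^1$. The functions $t\mapsto g_t(X(t))$ are bounded and equicontinuous between the finitely many switches. Hence $X(t_j)$ also satisfies (6) with residual $o(1)$. Subtract the two relations and apply (a). ∎

## C Proofs of Results

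### C.1 Pulses and Saturated Backbones

The *impulse* of a schedule is the map

$$H(X)=\int_0^Tg_t(X(t))\,dt .$$

By Lemma 1(b), outputs and impulses are fields. The *rescaled* schedule $\varepsilon^{-\beta}g_{t/\varepsilon}$ on $[0,\varepsilon T]$ has solution $X(t/\varepsilon)$. It therefore has the same output, and its impulse is $\varepsilon^{1-\beta}H$. In particular, we may take $T=1$ when convenient.

**Lemma 2.** *$\mathsf{Out}(\mathcal B)$ is closed under composition.*

*Proof.* Take two schedules on $[0,1]$ with outputs $\Psi_1$ and $\Psi_2$. Run the first, and then the second rescaled to $[1,1+\varepsilon]$. In its own time $\tau\in[0,1]$, the second equation has forcing

$$X+\int_0^1k(1+\varepsilon\tau-s)\,g_s(X(s))\,ds=\Psi_1(X)+O(\varepsilon^\beta).$$

By Lemma 1(b), the combined output tends to $\Psi_2\circ\Psi_1$. Composition is continuous for locally uniform convergence, so the claim passes to the closure. ∎

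The next lemma says that impulses can be used as layers.

**Lemma 3.** *Let $\mathcal H$ be the set of impulses of schedules of $\mathcal B$. Then $\mathsf{Out}(\mathcal H)\subset\mathsf{Out}(\mathcal B)$.*

*Proof.* Let $h_t=\lambda_tH_t$ be a schedule of $\mathcal H$ on $[0,1]$. After absorbing positive factors into $\lambda_t$, each of the finitely many $H_t$ is the impulse of a schedule of $\mathcal B$ on $[0,1]$. Put

$$\Delta=1/n,\qquad t_j=j\Delta,\qquad \varepsilon_j=(\lambda_{t_j}\Delta)^{1/(1-\beta)}\ \ (j<n),\qquad\varepsilon_n=0.$$

Then $\eta:=\max_j\varepsilon_j/\Delta\to0$ as $n\to\infty$. On the $j$-th *pulse* $[t_j,t_j+\varepsilon_j]$, run the schedule of $H_{t_j}$ rescaled to that interval. Use the zero field elsewhere.

Let $R(t)$ be the right-hand side along the resulting solution. Let $Q_j$ and $\bar Q_j$ be the integrals of $R$ and $|R|$ over pulse $j$. During that pulse, the past enters as the forcing

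$$b_j(t)=X+\sum_{i<j}\int_{t_i}^{t_i+\varepsilon_i}k(t-s)R(s)\,ds .$$

Set $B_j=1+\sup|b_j|$, with the supremum taken over pulse $j$. Undoing the rescaling and using Lemma 1(b) gives

$$\bar Q_j\le C\varepsilon_j^{1-\beta}B_j\le C\Delta B_j .$$

For $s$ in pulse $i$ and $t$ in pulse $j>i$, we have $k(t-s)=k(t_j-t_i)(1+O(\eta))$. It follows that

$$B_j\le1+|X|+C\Delta\sum_{i<j}k(t_j-t_i)B_i .$$

By Lemma 1(a), the $B_j$ are bounded uniformly in $j$ and $n$. Hence, throughout pulse $j$,

$$b_j(t)=X+\sum_{i<j}k(t_j-t_i)Q_i+O(\eta). \tag{7}$$

Let $Y_j=b_j(t_j)$ be the state at time $t_j$. By (7), the forcing in pulse $j$ is within $O(\eta)$ of the constant $Y_j$. Applying Lemma 1(b) again, we obtain

$$Q_j=\varepsilon_j^{1-\beta}\big(H_{t_j}(Y_j)+O(\eta)\big)=\Delta\big(h_{t_j}(Y_j)+O(\eta)\big).$$

Substituting into (7) gives (6) for the schedule $h_t$, with $r_j=O(\eta)$. By Lemma 1(d), the output $Y_n$ converges to the output of $h_t$. ∎

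We call a backbone *saturated* if it is a convex cone, contains the impulses of its own schedules, and contains every field that is a limit of its elements.

**Lemma 4.** *Every backbone $\mathcal B$ lies in a saturated backbone $\mathcal C$ with $\mathsf{Out}(\mathcal C)=\mathsf{Out}(\mathcal B)$.*

*Proof.* A schedule uses finitely many fields. Zorn's lemma therefore gives a maximal $\mathcal C\supset\mathcal B$ with $\mathsf{Out}(\mathcal C)=\mathsf{Out}(\mathcal B)$.

Let $\mathcal C'$ be the set of fields that are limits of nonnegative multiples of impulses of $\mathcal C$. Lemmas 3 and 1(c) give $\mathsf{Out}(\mathcal C')\subset\mathsf{Out}(\mathcal C)$. If $g,h$ are nonnegative multiples of elements of $\mathcal C$, running each for time $\tau$ gives the impulse $\tau(g+h)+o(\tau)$. Thus $g+h\in\mathcal C'$, and in particular $\mathcal C\subset\mathcal C'$. Maximality gives $\mathcal C'=\mathcal C$, which implies all three properties. ∎

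We call such a $\mathcal C$ a *saturation* of $\mathcal B$.

A *quarter turn* is a real channel matrix $J$ of rank two with $J^3=-J$. Then $\Pi=-J^2$ is a projection onto the range of $J$. The algebra $\mathbb C_J=\operatorname{span}(\Pi,J)$ is isomorphic to $\mathbb C$, with $\Pi\leftrightarrow1$ and $J\leftrightarrow i$.

With at least two channels, the spaces $\mathbb C_J$ span all channel matrices. Indeed, in each coordinate plane, the identity and the quarter turns

$$\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&-2\\1/2&0\end{pmatrix},\qquad\begin{pmatrix}1&-2\\1&-1\end{pmatrix}$$

are linearly independent.

**Lemma 5.** *Let $\mathcal C$ be saturated and suppose that $\mathbb C_J\subset\mathcal C$. Then $M\circ g\in\mathcal C$ for all $M\in\mathbb C_J$ and $g\in\mathcal C$.*

*Proof.* Fix $A\in\mathbb C_J$. The solution of $Y=b+I^\beta[AY]$ on $[0,1]$ has impulse

$$\Lambda b=\sum_{n\ge0}A^{n+1}(I^{n\beta+1}b)(1),$$

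and this expression is continuous in $b\in L^1$. For constant $b=X$ it equals $AE_{\beta,2}(A)X$. For $b(t)=k(t)V$ it equals $(E_\beta(A)-I)V$.

Run $\delta g/\tau$ for time $\tau$, and then $A$ for unit time. Put $k_\tau(t)=\tau^{-1}\int_0^\tau k(t+s)\,ds$. For fixed $\tau$, the total impulse is

$$AE_{\beta,2}(A)X+\delta\big(g(X)+\Lambda[k_\tau\,g(X)]\big)+O(\delta^2).$$

Add $-AE_{\beta,2}(A)\in\mathbb C_J$, divide by $\delta$, and let $\delta\to0$. Then let $\tau\to0$, so that $k_\tau\to k$ in $L^1$. We obtain $E_\beta(A)\circ g\in\mathcal C$.

If $A$ corresponds to $z\in\mathbb C$, then $E_\beta(A)=I-\Pi+E_\beta(z)$, where the last term is read in $\mathbb C_J$. A nonconstant entire function has dense range. Given $M\in\mathbb C_J$, we can therefore choose $z_n$ with $E_\beta(z_n)=nM+o(1)$. The corresponding matrices satisfy $E_\beta(A_n)/n\to M$, so $M\circ g\in\mathcal C$. ∎

### C.2 Proof of Theorem 1

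Let $\mathcal C$ be a saturation of $\mathcal B$.

**Step 1: $\mathcal C$ is a linear space.** Write $-I$ as a sum of elements of spaces $\mathbb C_J$. Lemma 5 then gives $-g\in\mathcal C$ for every $g\in\mathcal C$.

**Step 2: $\mathsf{Out}(\mathcal C)\subset\overline{\mathcal C}$.** Take a schedule on $[0,1]$, and let $H^t\in\mathcal C$ be the impulse of its restriction to $[0,t]$. Approximating $k(1-\cdot)$ in $L^1$ by step functions shows that the output is the limit of

$$\mathrm{id}+\sum_{i<n}k(1-i/n)\big(H^{(i+1)/n}-H^{i/n}\big).$$

These maps lie in $\mathcal C$ by Step 1.

**Step 3: a linear loop that erases the input.** We construct a smooth path $M:[0,1]\to GL_d(\mathbb R)$ with $M(0)=M(1)=I$ and

$$I+\int_0^1k(2-s)\,D_s^\beta M(s)\,ds=0. \tag{8}$$

For $\psi\in C_c^\infty(0,1)$ we have $I^\beta D_t^\beta\psi(2)=\psi(2)=0$. Split this integral at $s=1$, and integrate by parts in $D_s^\beta\psi(s)$ for $s>1$. This gives

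$$\int_0^1k(2-s)D_s^\beta\psi(s)\,ds=\int_0^1\psi\,\mu,\qquad\mu(\tau)=\frac{\beta}{\Gamma(1-\beta)}\int_1^2\frac{k(2-s)}{(s-\tau)^{1+\beta}}\,ds>0 .$$

Since $d\ge2$, the matrices $\pm e_ie_j^\top$ are singular. They are therefore limits of matrices with positive determinant, and sufficiently close approximations still positively span $\mathbb R^{d\times d}$. The matrices with positive determinant form a connected open set. Choose in it a smooth loop $M_0$, based at $I$, through these approximations.

Set $M=(1+\phi)M_0$ with $0\le\phi\in C_c^\infty(0,1)$. The left side of (8) is then a fixed matrix plus $\int_0^1\phi M_0\mu$. These integrals form a convex cone whose closure contains every $M_0(t)$. The cone is thus dense, and a dense convex subset of a finite-dimensional space is the whole space. Hence some $\phi$ gives (8).

**Step 4: $\mathcal C\subset\mathsf{Out}(\mathcal C)$.** Use the continuous channel mixing $A(t)=(D_t^\beta M(t))M(t)^{-1}$ on $[0,1]$, and the zero field on $(1,2]$. The solution is $M(t)X$, where $M$ is now extended continuously to $[0,2]$ and $M(2)=0$ by (8).

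Given $g\in\mathcal C$, replace the zero field on $[1,1+\tau]$ by $\delta g/\tau$. The resulting output belongs to $\mathsf{Out}(\mathcal C)$, by step approximation of $A(t)$ and Lemma 1(c). For fixed $\tau$ it equals

$$\frac\delta\tau\int_1^{1+\tau}k(2-s)\,g(M(s)X)\,ds+O(\delta^2).$$

The constant schedule $a\,\mathrm{id}$ on $[0,1]$ has output $E_\beta(a)\,\mathrm{id}$, so $\delta^{-1}\mathrm{id}$ is an output for $0<\delta\le1$. Compose with it using Lemma 2. Letting $\delta\to0$ and then $\tau\to0$, and using $M(1)=I$, gives $k(1)g\in\mathsf{Out}(\mathcal C)$. Since $\mathcal C$ is a cone, the claim follows.

**Conclusion.** Steps 2 and 4 show that $\mathsf{Out}(\mathcal B)=\overline{\mathcal C}$. This is a closed linear space containing $\mathcal B$, and it is closed under composition by Lemma 2. Hence it contains $\mathsf{Net}(\mathcal B)$. Conversely, the iterates (6) with $r_j=0$ belong to $\mathsf{Net}(\mathcal B)$ and converge to the output of the given schedule. ∎

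### C.3 Proof of Corollary 1

Let $\mathcal A$ be the set of scalar functions $\phi(X,i)$ such that $X\mapsto(\phi(X,i)e_1)_i$ belongs to $\mathsf{Net}(\mathcal B)$. It is a closed linear space containing the coordinates of $x_i$. Composing the given fields with channel mixings shows that it is stable under $\phi\mapsto P\phi$ and $\phi\mapsto\sigma(\lambda\phi+\theta)$.

For continuous nonpolynomial $\sigma$, the functions $\sigma(\lambda z+\theta)$ span a dense subspace of $C(\mathbb R)$ (Leshno et al., 1993). Thus $\mathcal A$ contains $1$ and is stable under squaring. It is therefore an algebra.

We show by induction that $\mathcal A$ separates pairs with different $\chi_r$. The case $r=0$ is clear. Suppose that $(X,i)$ and $(X',i')$ first differ at round $r+1$. Then some $\chi_r$-color has different total weight among their neighbors. By the induction hypothesis and the algebra property, some $\phi\in\mathcal A$ equals the indicator of that color on the finitely many pairs $(X,j)$ and $(X',j)$. The function $P\phi$ separates the two given pairs.

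By the Stone–Weierstrass theorem, $\mathcal A$ contains every continuous function that is constant on equivalence classes. Summing over channels gives $\mathsf{WL}\subset\mathsf{Net}(\mathcal B)=\mathsf{Out}(\mathcal B)$.

Conversely, $\mathsf{WL}$ is a closed linear space that is stable under continuous nodewise maps. It is also stable under $P$, because refinement on the finitely many nodes of two inputs stabilizes. It therefore contains the iterates (6) with $r_j=0$, and their limits. ∎

### C.4 Proof of Theorem 2

Since $P$ is stochastic, $z_l(X+v)_i=z_l(X)_i+a_l\cdot v$ for both types of neuron. Put

$$\gamma_l=a_l\cdot c\ne0,\qquad c'=\sum_l\frac{w_l}{|\gamma_l|},\qquad\kappa_l=\frac{a_l\cdot c'}{\gamma_l}.$$

We assume that all $w_l\neq0$, that the matrices $w_la_l^\top$ of the node neurons span $\mathbb R^{d\times d}$, and that the $\kappa_l$ are distinct. The first two conditions fail only on proper algebraic sets. For the third, the vectors $a_l/\gamma_l$ are distinct almost everywhere because $d\ge2$, and $c'$ is a surjective linear function of the $w_l$. All three conditions therefore hold almost everywhere.

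Let $\mathcal C$ be a saturation of $\{\mathcal F,-\mathcal F\}$.

**Step 1: extracting the bias.** By (5) and $|\sigma|\le1$, there is $\gamma>0$ such that $z_l(\mathcal F(X))_i$ has the sign of $\gamma_l$ and modulus at least $\gamma$, for all $X,i,l$. Along $D_t^\beta X=\pm\mathcal F(X)$ we thus have

$$|z_l(X(t))_i|\ge\frac{\gamma\,t^\beta}{\Gamma(1+\beta)}-C. \tag{9}$$

Hence $\mathcal F(X(t))\to c$, and the impulse on $[0,T]$ divided by $T$ tends to $\pm c$. We conclude that $\pm c\in\mathcal C$ and $\pm g\in\mathcal C$, where $g=\mathcal F-c$.

**Step 2: translations.** Suppose that the constant fields $\pm v$ and a field $h$ belong to $\mathcal C$. Run $\Gamma(1+\beta)v$ for unit time, which moves $X$ to $X+v$, and then run $h$ for time $\tau$. The impulse is

$$\Gamma(1+\beta)v+\tau\,h(X+v)+o(\tau).$$

Subtracting the constant and dividing by $\tau$ gives $h(\cdot+v)\in\mathcal C$. In particular,

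$$\pm\int_{\mathbb R}g(\cdot+sc)\,ds=\pm\sqrt\pi\,c'\in\mathcal C .$$

**Step 3: isolating a neuron.** Fix $l$ and $s$, and translate $\pm g$ by $v=Rc'+(s-R\kappa_l)c$. The argument of neuron $j$ shifts by $\gamma_j(R(\kappa_j-\kappa_l)+s)$. As $R\to\infty$, all neurons except $l$ vanish. Hence $\pm w_l\sigma(z_l+\theta)\in\mathcal C$ for every $\theta$.

Since $\int_{\mathbb R}\theta\,e^{-(z+\theta)^2}d\theta=-\sqrt\pi\,z$, we also have $\pm w_lz_l\in\mathcal C$. The node neurons now supply all channel mixings, and a message neuron supplies the aggregation field. Corollary 1 gives

$$\mathsf{WL}\subset\mathsf{Out}(\mathcal C)=\mathsf{Out}(\{\mathcal F,-\mathcal F\}).$$

**Step 4: binary gates.** We have approximated $\Phi$ using a real-valued step gate. Rescaling time makes $|u|\le1$. Such a gate is a weak-star limit of step functions with values $\pm1$, so Lemma 1(c) completes the proof. ∎

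### C.5 Proof of Theorem 3

For a field $f$ on $d+2$ channels, let $\mathsf T(f)$ be the closure of the maps $X\mapsto\Psi(X+p)+p'$, where $\Psi\in\mathsf{Out}(\{f\})$ and $p,p'\in\mathbb R^{d+2}$.

**Step 1: selecting $d+1$ neurons.** Write $G_{jl}=a_j\cdot w_l$. Call a $d$-tuple of node neurons, labeled $1,\dots,d$, *good* if

$$G_{ll}>0\quad(l\le d),\qquad G_{l,l+1}G_{l+1,l}<0\quad(l<d). \tag{10}$$

This is a nonempty open condition, so it has positive probability. Given $\delta>0$, fix $m_0$ so that one of the consecutive disjoint tuples among the first $m_0$ node neurons is good with probability at least $1-\delta$. Take the first good tuple, label the first message neuron $0$, and put $S=\{0,\dots,d\}$.

Almost surely, $G=(G_{jl})_{1\le j,l\le d}$ is invertible, $G_{jl}\ne0$ for all $j,l\in S$, and any $d+2$ of the vectors $a_l$ are independent. Let $v$ be a unit vector orthogonal to $a_l$ for all $l\in S$. Then $a_l\cdot v\ne0$ for $l\notin S$. As $R\to\infty$,

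$$\mathcal F(\cdot+Rv)\to f:=c_*+\sum_{l\in S}w_l\tanh(z_l+\theta_l),\qquad c_*=\sum_{l\notin S}\operatorname{sign}(a_l\cdot v)\,w_l .$$

Lemma 1(c) gives $\mathsf T(f)\subset\mathsf T(\mathcal F)$.

Condition on all the $a_l$, and on the $w_l$ of the first $m_0$ node neurons and of neuron $0$. Then $c_*$ is Gaussian with covariance $(2m-m_0-1)I$. The conditional probability that $f$ is not bias-dominated is at most

$$\frac{(d+1)\sum_{l\in S}|w_l|}{\sqrt{2m-m_0-1}},$$

whose expectation tends to zero. Since $\delta$ was arbitrary, a selection with all these properties exists with probability tending to one. The rest of the proof is deterministic.

**Step 2: an initial shift gives a free bias.** The argument for (9) applies to $f$. It shows that a saturation of $\{f\}$ contains the constant field

$$\bar c=c_*+\sum_{l\in S}\operatorname{sign}(a_l\cdot c_*)\,w_l .$$

Bias domination also gives $\gamma_l:=a_l\cdot\bar c\ne0$ for $l\in S$. For step functions $\lambda,r\ge0$ on $[0,1]$, the output of $D_t^\beta X=\lambda(t)f(X)+r(t)\bar c$ therefore lies in $\mathsf{Out}(\{f\})$.

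Start this equation at $X-R\bar c$. Put $s=-R+I^\beta r$ and $Y(t)=X(t)-s(t)\bar c$. Then

$$D_t^\beta Y=\lambda(t)\,f(Y+s(t)\bar c),\qquad Y(0)=X, \tag{11}$$

so the output of (11) lies in $\mathsf T(f)$.

The functions $s$ obtained in this way are dense in $L^1(0,1)$. Indeed, a smooth $s$ with $s(0)=0$ equals $-R+I^\beta r$ for

$$r(t)=D_t^\beta s(t)+\frac{R\,t^{-\beta}}{\Gamma(1-\beta)} .$$

For large $R$ this function is nonnegative and integrable, so it is an $L^1$ limit of nonnegative step functions.

The field $f$ is bounded and globally Lipschitz. If $s_n\to s$ in $L^1$, Lemma 1(a) shows that the solutions of (11) converge in $L^1$. Their right-hand sides are uniformly bounded and also converge in $L^1$, so the outputs converge. Thus the output of (11) lies in $\mathsf T(f)$ for *every* $s\in L^1$.

**Step 3: using one neuron at a time.** Let $\mathcal N=\{w_l\tanh(z_l+\theta):l\in S,\ \theta\in\mathbb R\}$. We claim that $\mathsf{Out}(\mathcal N)\subset\mathsf T(f)$.

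Choose $v'$ with $a_j\cdot v'=-j\gamma_j$ for $j\in S$. Translation by $Rv'+(Rl+s)\bar c$ shifts the argument of neuron $j$ by $\gamma_j(R(l-j)+s)$. Hence, for constant vectors $c_l$ and uniformly for bounded $Y$ and $s$,

$$f\big(Y+Rv'+(Rl+s)\bar c\big)\to c_l+w_l\tanh\big(z_l(Y)+\theta_l+\gamma_ls\big)\quad\text{as }R\to\infty.$$

Take a schedule of $\mathcal N$ on $[0,1]$ with gain $\lambda(t)$, neuron $l=l(t)$ and bias $\theta(t)$. Set

$$\xi=I^\beta[\lambda\,c_{l(\cdot)}],\qquad s(t)=\frac{\theta(t)-\theta_l-a_l\cdot\xi(t)}{\gamma_l}.$$

Apply Step 2 to the function $Rl(t)+s(t)$, conjugate by the translation $Rv'$, and let $R\to\infty$ using Lemma 1(c). In the limit, $Y-\xi$ solves the prescribed schedule. The vector $\xi(1)$ depends neither on the input nor on the node, which proves the claim.

**Step 4: obtaining both signs.** Let $\mathcal C$ be a saturation of $\mathcal N$. Since $\frac12\int_{-R}^R\tanh(z+\theta)\,d\theta\to z$, we have $w_lz_l\in\mathcal C$ for $l\in S$. In particular, $B_l=w_la_l^\top\in\mathcal C$ for $1\le l\le d$.

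Fix $1\le l<d$ and consider $A=B_l+rB_{l+1}$ with $r>0$. On the plane $\operatorname{span}(w_l,w_{l+1})$, it has trace at least $G_{ll}>0$ and discriminant

$$(G_{ll}-rG_{l+1,l+1})^2+4r\,G_{l,l+1}G_{l+1,l}.$$

By (10), the discriminant is positive at $r=0$ and negative at $r=G_{ll}/G_{l+1,l+1}$. Choose $r$ so that it is negative and close to zero. Then $A$ has an eigenvalue $\zeta$ with $0<\arg\zeta<\pi\beta/2$. Since $A$ has rank two, it corresponds to $\zeta$ in $\mathbb C_J$ for a quarter turn $J$ whose range is this plane.

By (1), the impulse of $A$ on $[0,T]$ corresponds to

$$T\zeta\,E_{\beta,2}(\zeta T^\beta)=\beta^{-1}\zeta^{1-1/\beta}\exp(\zeta^{1/\beta}T)+O(T^{1-\beta}).$$

The number $\zeta^{1/\beta}$ has positive real and imaginary parts. As $T\to\infty$, the directions of these impulses therefore accumulate at every point of the unit circle. Hence $\mathbb C_J\subset\mathcal C$.

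Lemma 5 gives $\mathbb C_JB_j\subset\mathcal C$ for $1\le j\le d$. Since $G_{lj}\ne0$, we have $Aw_j\ne0$, so $\mathbb C_Jw_j$ is the whole plane. Varying $l$ shows that $ya_j^\top\in\mathcal C$ for every $y\in\operatorname{span}(w_1,\dots,w_d)$.

**Step 5: restricting to $d$ channels.** Define

$$\iota=[w_1\ \cdots\ w_d],\qquad\rho=G^{-1}[a_1\ \cdots\ a_d]^\top,$$

so that $\rho\iota=I$. By Step 4, $\iota M\rho\in\mathcal C$ for every $M\in\mathbb R^{d\times d}$. If $J'$ is a quarter turn of $\mathbb R^d$, then $\iota J'\rho$ is a quarter turn of $\mathbb R^{d+2}$. Writing $I$ as a sum of elements of spaces $\mathbb C_{J'}$ and applying Lemma 5, we obtain $\iota\rho\circ g\in\mathcal C$ for every $g\in\mathcal C$.

A schedule of such fields, started at $\iota X$, has solution $\iota Y(t)$. Here $Y$ solves the corresponding schedule of the $d$-channel backbone

$$\mathcal B'=\{\rho\circ g\circ\iota:g\in\mathcal C\}.$$

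This backbone contains all channel mixings. It also contains the fields of Corollary 1 with $w=\rho w_1$, $a=\iota^\top a_1$, $w'=\rho w_0$ and $a'=\iota^\top a_0$. These vectors are nonzero because all $G_{jl}\ne0$.

Every $\Phi\in\mathsf{WL}$ is therefore a limit of maps $\rho\circ\Psi\circ\iota$ with

$$\Psi\in\mathsf{Out}(\mathcal C)=\mathsf{Out}(\mathcal N)\subset\mathsf T(f)\subset\mathsf T(\mathcal F).$$

This gives the required approximation with a nonnegative step gate. Rescale time so that $0\le u\le1$, and approximate $u$ weak-star by step functions with values in $\{0,1\}$. Lemma 1(c) completes the proof. ∎

## Limitations

Our results are qualitative. The constructions nest several time scales, and we give no bound on the depth or on the biases in Theorem 3. We do not show that training finds the gates, and we report no experiments. The layer or its gate must vary with depth, either directly or through a clock channel. Theorem 1 does not cover backbones without channel mixing, and we do not treat orders $\beta>1$.

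## Broader Impact

This work is theoretical. It suggests studying fractional models in which tasks share one frozen layer and differ only in their gates. Whether this is useful at practical depths remains an empirical question.
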